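# Coverage of the Optimized Wind Farm Plan under Decision-dependent Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the out-of-sample guarantee of the wind farm planning model of Chen et al. (2025), in which the aggregated output of a plan is assigned a Wasserstein ball whose radius is $\kappa$ times its sample standard deviation. With $N$ observations of $W$ sites, $\kappa$ of order $N^{-1/2}$ covers a plan fixed in advance, whereas covering all plans can require order $\sqrt{W/N}$. We determine the radius needed at the plan that the model selects. For log-concave wind resources and forecasts of moderate bias, order $N^{-1/2}+W/N$ suffices under arbitrary deterministic convex constraints. Allocating $X$ whole turbines among comparable sites adds a term of order $(W/X)\sqrt{W/N}$. All three terms are necessary, even for the optimal value to bound the true cost. Consequently, the fixed-plan radius survives optimization when $W\ll\min\{N^{1/2},X^{2/3}\}$, and can fail with probability tending to one beyond this threshold.

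## 1. Introduction

Spreading turbines over many sites smooths aggregated wind power, but the allocation must often be chosen from a short record. Chen et al. (2025) address this problem by distributionally robust optimization (DRO). For each plan $x$, they place a one-dimensional Wasserstein ball around the empirical distribution of the aggregated output, with radius $\kappa\sqrt{x^\top\hat\Sigma x}$. Under log-concavity and boundedness, they show that a coefficient $\kappa$ of order $N^{-1/2}$ gives coverage of the true distribution, and hence an upper bound on the true cost. This coefficient does not involve the number of sites $W$.

Their guarantee is proved for a plan fixed before sampling. The implemented plan, however, is selected because it looks smooth in the sample, and this selection also shrinks its radius. We therefore ask: *how large must $\kappa$ be for the ball to contain the true distribution at the optimized plan?*

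The usual remedy is a guarantee that holds for all decisions simultaneously (Mohajerin Esfahani and Kuhn 2018, Olea et al. 2022, Wu et al. 2022, Gao 2023). For the present balls, this leads to the max-sliced Wasserstein distance, which is at least of order $\sqrt{W/N}$ for standardized log-concave data (Bartl and Mendelson 2022, Boedihardjo 2024). Sharper results at an optimizer are known asymptotically in fixed dimension. Duchi et al. (2021) calibrate divergence balls for the optimal value when the optimum is unique, and Iyengar et al. (2023) compute the first-order bias of the sample cost. Cheng et al. (2026) study a different effect of integrality, namely the sample size needed to find a near-optimal solution.

The closest precedent for our threshold comes from regression. Portnoy (1986) and Mammen (1996) show that fitting $p$ parameters distorts the empirical distribution of the residuals once $p^2$ is comparable to the sample size. Those results are asymptotic expansions for unconstrained estimators. The planning model has constraints, integer variables and a nonsmooth cost that need not be strongly convex. We treat it by localization (Bartlett et al. 2005, Chinot et al. 2020), applied to the direction of the plan.

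Our main contributions are as follows:

1. We prove that $\kappa$ of order $N^{-1/2}+W/N$ covers the optimum of the convex relaxation. The bound is nonasymptotic, has no logarithmic factor in $W$ or $N$, and does not assume a unique optimum. At $W=\sqrt N$, it is smaller than the uniform radius by a factor $N^{1/4}$.
2. We extend the guarantee to every feasible plan through its computable gap to the relaxation. Under a fixed total capacity, we also bound the effect of integrality in advance.
3. We prove a matching lower bound on an instance with independent, bounded, log-concave sites.
4. We show that, below the resulting threshold, any calibration valid for fixed plans remains asymptotically valid after optimization, with an arbitrarily small increase in its constant.

### 1.1. Organization

Section 2 states the model. Section 3 gives two consequences of log-concavity, from which Section 4 derives the radius. Section 5 establishes sharpness, and Section 6 concludes. All proofs are in the appendices.

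### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and $[t]_+=\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$, and the norm of $L^1(\mathbb R)$ is $\|\cdot\|_1$. The Wasserstein distance $\mathcal W_1$ between distributions on $\mathbb R$ is the $L^1$ distance between their distribution functions. A random vector is isotropic if it has mean zero and identity covariance. The letters $c,C$ denote positive universal constants that may change between occurrences. Subscripted constants are fixed.

## 2. Planning and Operations Model

This section restates the model of Chen et al. (2025) and defines the guarantees of interest.

### 2.1. Mathematical Formulation

Let $j\in[M]$ index the scenario–period pairs, with durations $\Delta_j>0$. A decision $z=(x,y)$ consists of a turbine plan $x\in\mathbb R^W$ and a day-ahead schedule $y$, which includes nonnegative reserves $r_j$. The first-stage cost $\Phi(z)$ is convex and continuous.

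Let $\mathcal Z$ be the nonempty compact convex set defined by the deterministic constraints on power balance, generation, ramping and capacity. Integrality and the data-dependent transmission constraints select a subset of $\mathcal Z$. We call the problem over all of $\mathcal Z$ the *relaxation*.

Let $\xi_j\in\mathbb R^W$ be the output per turbine, $\bar\xi_j$ its forecast, and $\zeta_j=\xi_j-\bar\xi_j$. Balancing a forecast error $e$ with reserves $r=(\bar r,\underline r)$ costs

$$
\begin{aligned}
h(e,r)=\min\ &\sum_g\max\{DA_g\alpha_g,-UA_g\alpha_g\}+WC\,q^++LS\,q^-\\
\text{s.t. }&\sum_g\alpha_g+q^+-q^-=e,\quad -\bar r_g\le\alpha_g\le\underline r_g,\quad q^\pm\ge0 .
\end{aligned}
$$

Here $\alpha_g$ is the adjustment of generator $g$, while $q^+$ and $q^-$ are curtailment and load shedding. Let $b>0$ be the smallest of the prices $DA_g,UA_g,WC,LS$, and let $\phi=\max\{WC,LS\}$.

**Lemma 1.** *The function $h(\cdot,r)$ is piecewise linear and $\phi$-Lipschitz, and $h(e,r)-b|e|$ is jointly convex in $(e,r)$.*

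The true cost of a decision is

$$J(z)=\Phi(z)+\sum_j\Delta_j\,\mathbb E\,h(x^\top\zeta_j,r_j).$$

### 2.2. Ambiguity Set and Guarantees

**Assumption 1.** *Each $\xi_j$ has a log-concave density, with covariance $\Sigma_j$, and is observed $N$ times independently.*

No independence across sites or periods is required.

**Assumption 2.** *The forecasts are fixed before sampling. For some $\tau\in(0,1/2]$, we have $\tau\le\mathbb P\{x^\top\zeta_j\le0\}\le1-\tau$ for all $j$ and all $(x,y)\in\mathcal Z$ with $x\neq0$.*

Unbiased forecasts satisfy Assumption 2 with $\tau=\exp(-1)$, by Grünbaum's inequality (Lovász and Vempala 2007). We set $\Lambda=\phi/(\tau^3b)\ge1$, which depends only on prices and forecast quality.

Let $\sigma_j(x)$ and $\hat\sigma_j(x)$ be the true and sample standard deviations of $x^\top\xi_j$. Let $D_j(x)$ be the $\mathcal W_1$ distance between its true and empirical distributions. Define

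$$\sigma=\sum_j\Delta_j\sigma_j,\qquad\hat\sigma=\sum_j\Delta_j\hat\sigma_j,\qquad D=\sum_j\Delta_jD_j .$$

With $\mathcal W_1$ balls of radii $\kappa\hat\sigma_j(x)$, the DRO objective is

$$\hat J_\kappa(z)=\hat J_0(z)+\phi\kappa\hat\sigma(x),$$

where $\hat J_0$ is the sample average version of $J$ (Chen et al. 2025, Theorem 3).

**Definition 1.** A decision $z$ is *covered* if $D(x)\le\kappa\hat\sigma(x)$, and *certified* if $J(z)\le\hat J_\kappa(z)$.

For $M=1$, coverage means that the ambiguity set contains the true distribution. For $M>1$, it is the duration-weighted version of that statement. Lemma 1 gives

$$|J(z)-\hat J_0(z)|\le\phi D(x),\tag{1}$$

so every covered decision is certified.

## 3. Consequences of Log-concavity

We first show that the expected balancing cost is curved, and then that the sampling error changes slowly with the direction of the plan.

**Lemma 2.** *Under Assumptions 1 and 2, the function $\mathbb E|x^\top\zeta_j|-c_0\tau^3\sigma_j(x)$ is convex on $\mathcal Z$, where $c_0>0$ is universal.*

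By Lemmas 1 and 2, the true cost is at least as convex as a fixed multiple of the standard deviation. The smoothing effect therefore determines the proportions of a near-optimal plan, even when its total size is undetermined.

**Lemma 3.** *Suppose Assumption 1 holds. Fix $j$, a vector $\gamma$ with $\|\gamma\|\le1$, and $u\ge1$ with $W+u\le N$. Let $B(x)=\sigma_j(x)-\gamma^\top\Sigma_j^{1/2}x$. With probability at least $1-e^{-u}$,*

$$D_j(x)\le C_1\left(\sqrt{\frac uN}\,\sigma_j(x)+\sqrt{\frac WN\,\sigma_j(x)B(x)}\right)\qquad\text{for all }x\in\mathbb R^W .$$

The choice $\gamma=0$ gives the uniform rate $\sqrt{W/N}$. For a unit vector $\gamma$, that rate is multiplied by the angle between $\Sigma_j^{1/2}x$ and $\gamma$, up to a constant.

## 4. Radius at the Optimized Plan

This section combines the two lemmas. For a significance level $\beta\in(0,1)$, define

$$u=\log\frac{5M}\beta,\qquad\kappa_0=C_0\left(\sqrt{\frac uN}+\frac{\Lambda W}N\right),$$

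where $C_0$ is a sufficiently large universal constant.

### 4.1. A Guarantee Based on the Relaxation Gap

Define the scaled gap

$$\Gamma_\kappa(z)=\frac1\phi\Big(\hat J_\kappa(z)-\min_{\mathcal Z}\hat J_\kappa\Big).$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $u\le\sqrt N$ and $\kappa_0\le1$. With probability at least $1-\beta$, for all $\kappa\ge\kappa_0$ and all $z\in\mathcal Z$,*

$$D(x)\le\frac12\kappa\hat\sigma(x)+\frac12\sqrt{\frac{C_0\Lambda W}N\,\hat\sigma(x)\,\Gamma_\kappa(z)} .\tag{2}$$

*In particular, every $z$ with $\Gamma_\kappa(z)\le\kappa\hat\sigma(x)$ is covered and certified. This includes every optimum of the relaxation.*

Theorem 1 provides a simple check: a plan is covered if its gap to the relaxation is at most its regularization term. Because the bound holds simultaneously in $z$ and $\kappa$, it applies to integer plans, to plans restricted by transmission constraints, and to any $\kappa\ge\kappa_0$ chosen by cross-validation.

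### 4.2. Integer Plans with Fixed Total Capacity

Chen et al. (2025) compare risk performance with a fixed total capacity, uniform forecasts and nonbinding line limits. In that setting, the schedule and the allocation are constrained separately.

**Assumption 3.** *We have $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X=\{x:0\le x_w\le\bar x_w,\ \sum_wx_w=X\}$ for integers $\bar x_w$ and $X\ge1$. The cost $\Phi$ is the sum of a linear function of $x$ and a function of $y$.*

An *integer optimum* minimizes $\hat J_\kappa$ over the points of $\mathcal Z$ with $x\in\mathbb Z^W$. We measure the coarseness of whole turbines by

$$\rho=\max_{j}\max_{x\in\mathcal X}\frac{(\mathbb E\|\zeta_j\|^2)^{1/2}}{\sigma_j(x)} .$$

With unbiased forecasts, equal site variances and nonnegative correlations, the inequality $\|x\|\ge X/\sqrt W$ gives $\rho\le W/X$.

**Theorem 2.** *Suppose the conditions of Theorem 1 and Assumption 3 hold. With probability at least $1-\beta$, every integer optimum is covered and certified whenever*

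$$\kappa\ge\kappa_0+C\rho\sqrt{\Lambda W/N}.$$

## 5. Sharpness of the Radius

We now show that none of the three terms can be removed. Consider one period of unit duration, with $\Phi=0$ and all prices equal to one, so that $h(e,r)=|e|$. The site outputs are independent and uniform on $[0,2\sqrt3]$, and the forecasts are unbiased. Let $W$ be even, and let $\bar x_w=X=(m+\frac12)W$ for an integer $m$. Assumptions 1–3 hold with $\Lambda=8$ and $\rho=W/X$. Set

$$\delta=\frac WN+\frac WX\sqrt{\frac WN}.$$

**Theorem 3.** *There are universal $m_0,N_0$ such that the following holds on this instance for $m\ge m_0$ and $N\ge\max\{W,N_0\}$.*

*(a) If $0\le\kappa\le c\delta$, an integer optimum is certified with probability at most $C/(N\delta^2)$.*

*(b) If $0\le\kappa\le c(N^{-1/2}+\delta)$, it is certified with probability at most $2/3$.*

Fix $\beta<1/3$, and let $N/W$ be sufficiently large. By Theorems 2 and 3, the smallest valid coefficient on this instance, for either coverage or certification, has order

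$$\boxed{\ \frac1{\sqrt N}+\frac WN+\frac WX\sqrt{\frac WN}\ }$$

The terms come from sampling, from fitting the proportions, and from choosing which sites to round up. With only a few turbines per site, rounding alone makes the uniform rate necessary.

**Corollary 1.** *Consider a sequence of instances satisfying Assumptions 1–3, with $M=1$, bounded $\Lambda$ and $N\to\infty$. Fix $\beta$ and $0<K<K'$, and let $\kappa=K'/\sqrt N$.*

*(a) Suppose $\mathbb P\{D(x)\le K\hat\sigma(x)/\sqrt N\}\ge1-\beta$ for each fixed $x\in\mathbb R^W$. If $W/\sqrt N+\rho\sqrt W\to0$, then the integer optimum is covered with probability at least $1-\beta-o(1)$.*

*(b) On the instances of Theorem 3, if $W/\sqrt N+\rho\sqrt W\to\infty$, then it is certified with probability tending to zero.*

Part (a) involves no unspecified constant. For $\rho=W/X$, the boundary between the two cases is $W\asymp\min\{N^{1/2},X^{2/3}\}$. Beyond $X^{2/3}$, a larger sample does not restore the fixed-plan calibration.

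## 6. Conclusion

We have determined the order of the decision-dependent radius needed at the optimized wind farm plan. Continuous optimization adds $W/N$ to the fixed-plan rate, and integrality adds $(W/X)\sqrt{W/N}$ for comparable sites. The results concern the $\mathcal W_1$ ambiguity sets in the objective, and we have not optimized the universal constants or the dependence on $\Lambda$. The corresponding radius for the line-flow chance constraints remains open.

## Appendix A: Proof in Section 2

**Proof of Lemma 1.** The value of a linear program is convex and piecewise linear in its right-hand side. Any change in $e$ can be absorbed by increasing $q^+$ or $q^-$, which gives the Lipschitz bound.

Suppose $e\ge0$; the other case is symmetric. Given a feasible point, set $q^-$ and the negative $\alpha_g$ to zero, and scale the remaining variables down until they sum to $e$. This preserves feasibility and, for any nonnegative prices, does not increase the cost. We may thus restrict attention to points with $\sum_g|\alpha_g|+q^++q^-=|e|$. It follows that $h(e,r)-b|e|$ is the value of the same program with every price reduced by $b$, and is therefore convex. ∎

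## Appendix B: Proofs in Section 3

Log-concavity is preserved by affine maps and independent products. We also use the following published facts.

- **(F1)** A log-concave variable $Y$ with standard deviation $s$ satisfies $\mathbb E|Y-\mathbb EY|^k\le k!(Cs)^k$ for $k\geq1$. Its density at $t$ is at most $1/s$ and at least $c\min\{\mathbb P(Y\le t),\mathbb P(Y>t)\}/s$ (Lovász and Vempala 2007, Section 5; Bobkov 1999, Section 4).
- **(F2)** An isotropic log-concave density on $\mathbb R^2$ is at most $Ce^{-c\|t\|}$ at $t$ (Kim and Samworth 2016).
- **(F3)** An isotropic log-concave vector $Y\in\mathbb R^N$ satisfies $\mathbb P\{\|Y\|>Ct\sqrt N\}\le e^{-t\sqrt N}$ for $t\ge1$ (Paouris 2006). Applied to the $N$ standardized outputs of a fixed plan, this gives $\hat\sigma_j(x)\le C_2\sigma_j(x)$ with probability at least $1-e^{-2\sqrt N}$.

**Proof of Lemma 2.** We omit $j$ and check convexity on each segment of feasible plans. The density bound in (F1) implies

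$$\mathbb E|x^\top\zeta-t|\ge\sigma(x)/4\qquad\text{for all }t\in\mathbb R.\tag{3}$$

For $c_0\le1/4$, the function is thus nonnegative and absolutely homogeneous. It is therefore convex on lines through the origin.

For any other segment, take a point $x$ on it and write its direction as $v=\alpha x+v'$, where $x^\top\Sigma v'=0$ and $v'\ne0$. The pair

$$(Y,V)=\big(x^\top\zeta/\sigma(x),\ v'^\top\zeta/\sigma(v')\big)$$

has identity covariance and a log-concave density $p$. Let $\psi(s)=\mathbb E|Y+sV|$ and $q=\sigma(v')/\sigma(x)$. For small $t$,

$$\mathbb E|(x+tv)^\top\zeta|=\sigma(x)(1+\alpha t)\,\psi\Big(\frac{qt}{1+\alpha t}\Big).$$

The same formula, with $\sqrt{1+s^2}$ in place of $\psi(s)$, gives $\sigma(x+tv)$. The second derivatives at $t=0$ are $\sigma(x)q^2\psi''(0)$ and $\sigma(x)q^2$. It suffices to show that $\psi''(0)$ exists and is at least $c\tau^3$.

Since $\psi'(s)=\mathbb E[V\operatorname{sgn}(Y+sV)]$, Fubini's theorem gives

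$$\psi'(s)-\psi'(0)=2\int_0^s\!\int_{\mathbb R}w^2p(-s'w,w)\,dw\,ds'.$$

By Assumption 2, the line $\{0\}\times\mathbb R$ meets the interior of the support of $p$. Hence $p$ is continuous at all but at most two points of this line. By (F2) and dominated convergence, $\psi''(0)=2\int w^2p(0,w)\,dw$.

The function $p(0,\cdot)$ is bounded by $C$ by (F2). Its integral is the density of $Y$ at zero, which is at least $c\tau$ by (F1). A nonnegative function with integral $I$ and upper bound $C$ has second moment at least $I^3/(12C^2)$. Thus $\psi''(0)\ge c\tau^3$. ∎

**Proof of Lemma 3.** Omit $j$. Let $\eta=\Sigma^{-1/2}(\xi-\mathbb E\xi)$, with observations $\eta_1,\dots,\eta_N$, and define

$$G_v(t)=\frac1N\sum_i\mathbf 1\{v^\top\eta_i\le t\}-\mathbb P\{v^\top\eta\le t\}.$$

For $x\neq0$, we have $D(x)=\sigma(x)\|G_v\|_1$, where $v=\Sigma^{1/2}x/\sigma(x)$.

*Step 1: One increment.* Let $v,v'$ lie in the unit ball, and put $d=\|v-v'\|$. Let

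$$A_i(t)=\mathbf 1\{v^\top\eta_i\le t\}-\mathbf 1\{v'^\top\eta_i\le t\},\qquad q(t)=\mathbb EA_1(t)^2 .$$

By Cauchy–Schwarz and (F1),

$$\int(1+t^2)q(t)\,dt\le\mathbb E\Big[|(v-v')^\top\eta|\big(1+(v^\top\eta)^2+(v'^\top\eta)^2\big)\Big]\le Cd .$$

A second application of Cauchy–Schwarz gives

$$\mathbb E\|G_v-G_{v'}\|_1\le N^{-1/2}\int\sqrt{q(t)}\,dt\le C\sqrt{d/N}.$$

For concentration, we use the martingale method of Yurinskii (1976). The $i$th Doob martingale difference of $\|\sum_i(A_i-\mathbb EA_i)\|_1$ is bounded in absolute value by $\|A_i\|_1+\mathbb E\|A_i\|_1$. Since $\|A_i\|_1=|(v-v')^\top\eta_i|$, its conditional $k$th absolute moment is at most $k!(Cd)^k$. Bernstein's inequality for martingales shows that, with probability at least $1-e^{-s}$,

$$\|G_v-G_{v'}\|_1\le C\Big(\sqrt{d/N}+d\sqrt{s/N}+ds/N\Big).\tag{4}$$

*Step 2: One spherical cap.* Fix a unit vector $v_0$, a radius $r\in(0,2]$ and $s\ge1$. Consider the cap of unit vectors within distance $r$ of $v_0$. For $k\ge1$, choose an $r2^{-k}$-net $\mathcal N_k$ in the cap with at most $(3\cdot2^k)^W$ points. Let $\mathcal N_0=\{v_0\}$.

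Apply (4) to each pair in $\mathcal N_k\times\mathcal N_{k-1}$ at distance at most $3r2^{-k}$, replacing $s$ by

$$s+k+2W\log(3\cdot2^k)\le Ck(W+s).$$

The total failure probability is at most $e^{-s}$. The map $v\mapsto G_v$ is continuous in $L^1$, so we may sum along the nearest net points of any $v$ in the cap. This gives

$$\sup_{\|v\|=1,\ \|v-v_0\|\le r}\|G_v-G_{v_0}\|_1\le C\left(\sqrt{\frac rN}+r\sqrt{\frac{W+s}N}+r\,\frac{W+s}N\right).\tag{5}$$

*Step 3: All caps.* Apply (4) to the pair $(v_0,0)$ with $s=u+2$, noting that $G_0=0$. Apply (5) with $r=2^{1-\ell}$ and $s=u+\ell+2$ for every integer $\ell\ge0$. The total failure probability is at most $e^{-u}$.

For a unit vector $v\ne v_0$, choose $\ell$ with $r/2<\|v-v_0\|\le r$. Since $r(\ell+2)\le4$ and $W+u\le N$, we obtain

$$\|G_v\|_1\le C\big(\sqrt{u/N}+\|v-v_0\|\sqrt{W/N}\big),$$

which also holds at $v_0$.

Finally, take $v_0=\gamma/\|\gamma\|$, or any unit vector if $\gamma=0$. Considering the two signs of $v_0^\top v$ shows that

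$$\|v-v_0\|^2=2(1-v_0^\top v)\le4(1-\gamma^\top v)=4B(x)/\sigma(x).\tag{6}$$

This proves the lemma. ∎

## Appendix C: Proofs in Section 4

**Proof of Theorem 1.** We compare the sample problem with a population problem that is regularized more heavily.

*Step 1: Reference problems.* Let $A=1+2C_2$. For each integer $k\ge0$ with $\kappa_k:=2^k\kappa_0\le1$, define

$$F_k(z)=J(z)+A\phi\kappa_k\sigma(x).$$

Let $z_k$ minimize $F_k$ over $\mathcal Z$, with value $V_k$. Put $\lambda=c_0\tau^3b=c_0\phi/\Lambda$. By Lemmas 1 and 2, $F_k-\lambda\sigma$ is convex and continuous on $\mathcal Z$. Moreover,

$$V_k=\min_{z\in\mathcal Z}\ \max_{\|\gamma_j\|\le1,\ j\in[M]}\Big\{F_k(z)-\lambda\sigma(x)+\lambda\sum_j\Delta_j\gamma_j^\top\Sigma_j^{1/2}x\Big\}.$$

The minimax theorem provides deterministic vectors $\gamma_{jk}$ in the unit ball such that, for all $z\in\mathcal Z$,

$$\lambda B_k(x)\le F_k(z)-V_k,\qquad B_k(x):=\sum_j\Delta_j\big(\sigma_j(x)-\gamma_{jk}^\top\Sigma_j^{1/2}x\big).\tag{7}$$

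*Step 2: A high-probability event.* Fix deterministic comparison decisions $\tilde z_k=(\tilde x_k,\tilde y_k)\in\mathcal Z$, to be specified later. Put $u_k=u+k$. Then $\sqrt{u_k/N}\le\kappa_k/C_0$. Also $k\le2^k\le\sqrt N$, so $u_k\le2\sqrt N$. For large $C_0$, we have $W+u_k\le N$.

For every $(j,k)$, require three events:

- the conclusion of Lemma 3 for $\gamma_{jk}$ and $u_k$;
- the same conclusion for a vector $\gamma$ with $B(\tilde x_k)=0$;
- the bound in (F3) at $\tilde x_k$.

Their total failure probability is at most $3M\sum_{k\ge0}e^{-u-k}\le\beta$. We work on their intersection.

The first event and Cauchy–Schwarz over $j$ give, for every $x$,

$$D\le\frac{C_1}{C_0}\kappa_k\sigma+C_1\sqrt{\frac WN\,\sigma B_k}.\tag{8}$$

Since $B_0\le2\sigma$ and $W/N\le1/C_0$, this implies $D\le\sigma/16$ for large $C_0$. The sample standard deviation is at least the sample mean absolute deviation. Applying (3) with $t$ equal to the sample mean therefore gives $\hat\sigma_j\ge\sigma_j/4-D_j$. Hence

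$$D\le\sigma/16,\qquad\sigma\le8\hat\sigma\qquad\text{for all }x.\tag{9}$$

The other two events give $D(\tilde x_k)\le\kappa_k\sigma(\tilde x_k)$ and $\hat\sigma(\tilde x_k)\le C_2\sigma(\tilde x_k)$. By (1) and the choice of $A$,

$$\hat J_\kappa(\tilde z_k)\le F_k(\tilde z_k)\qquad\text{for }0\le\kappa\le2\kappa_k.\tag{10}$$

*Step 3: Localization.* Given $\kappa\in[0,1]$, let $k$ be the largest index with $\kappa_k\le\max\{\kappa,\kappa_0\}$. Then $\kappa\le2\kappa_k$. For $z\in\mathcal Z$, put

$$\Gamma=[\hat J_\kappa(z)-V_k]_+/\phi .$$

By (1) and (7),

$$B_k\le\frac\Lambda{c_0}\big(\Gamma+D+A\kappa_k\sigma\big).\tag{11}$$

Let $\omega=C_1^2\Lambda W/(c_0N)$, so that $\omega\le C_1^2\kappa_k/(c_0C_0)$. Substituting (11) into (8) yields

$$D\le\frac{C_1}{C_0}\kappa_k\sigma+\sqrt{\omega\sigma\Gamma}+\frac{D+\omega\sigma}2+\sigma\sqrt{A\omega\kappa_k}.$$

For sufficiently large $C_0$, this rearranges to

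$$D\le\frac{\kappa_k\sigma}{16}+2\sqrt{\omega\sigma\Gamma}.\tag{12}$$

*Step 4: Conclusion.* Take $\tilde z_k=z_k$. By (10), $\min_{\mathcal Z}\hat J_\kappa\le V_k$, so $\Gamma\le\Gamma_\kappa(z)$. For $\kappa\in[\kappa_0,1]$, inequalities (9) and (12) give (2), provided $C_0\ge128C_1^2/c_0$. For $\kappa>1$, (9) alone gives (2). The last assertion follows from $C_0\Lambda W/N\le\kappa$. ∎

The next lemma shows that unbiased rounding has only a second-order cost.

**Lemma 4.** *Let $\zeta$ have a log-concave density, and let $\sigma(x)>0$ be the standard deviation of $x^\top\zeta$. Let $v$ be a bounded mean-zero random vector independent of $\zeta$. If $f$ is convex, piecewise linear and $\phi$-Lipschitz, then*

$$\mathbb Ef\big((x+v)^\top\zeta\big)\le\mathbb Ef(x^\top\zeta)+C\phi\,\frac{\mathbb E(v^\top\zeta)^2}{\sigma(x)}.$$

**Proof.** The function $f$ is an affine function plus a nonnegative combination of functions $|\cdot-t|$, with total weight at most $\phi$. It suffices to treat one such function and, by scaling, to assume $\sigma(x)=1$. With $Y=x^\top\zeta$ and $V=v^\top\zeta$,

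$$|Y+V-t|\le|Y-t|+\operatorname{sgn}(Y-t)V+2|V|\,\mathbf 1\{|Y-t|\le|V|\}.$$

The middle term has mean zero.

To bound the last term, condition on $v$ and let $\nu^2=\mathbb E[V^2\mid v]$. There is an isotropic log-concave vector $Z\in\mathbb R^2$ such that $Z_1=Y-\mathbb EY$ and $V$ is affine in $Z$. Then $|V|\le\nu(1+\|Z\|)$.

On the annulus $k-1\le\|Z\|<k$, the event $|Y-t|\le|V|$ confines $Z$ to a strip of width $4k\nu$, and hence to a set of area at most $8k^2\nu$. By (F2), the conditional expectation of the last term is at most $C\nu^2\sum_{k\ge1}k^3e^{-ck}\le C\nu^2$. ∎

**Proof of Theorem 2.** Write $z_k=(x_k,y_k)$, and round $x_k$ by the dependent rounding of Srinivasan (2001). While fractional coordinates remain, there are at least two, say $w$ and $w'$. Move along $\pm(\mathbf e_w-\mathbf e_{w'})$ until one of them becomes an integer, choosing the sign at random so that the step has mean zero.

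The process ends at an integer point $x_k+v\in\mathcal X$ with $\mathbb Ev=0$ and $\mathbb Ev_w^2\le1/4$. Its steps are martingale differences, and

$$(\mathbf e_w-\mathbf e_{w'})(\mathbf e_w-\mathbf e_{w'})^\top\preceq2(\mathbf e_w\mathbf e_w^\top+\mathbf e_{w'}\mathbf e_{w'}^\top).$$

Summing over the steps gives $\mathbb Evv^\top\preceq2\operatorname{diag}(\mathbb Ev_w^2)\preceq I/2$. In particular, $\mathbb E\sigma_j(v)^2\le\mathbb E(v^\top\zeta_j)^2\le\mathbb E\|\zeta_j\|^2$.

Jensen's inequality gives

$$\mathbb E\sigma_j(x_k+v)\le\sigma_j(x_k)+\frac{\mathbb E\sigma_j(v)^2}{2\sigma_j(x_k)}.$$

Combining this with Lemma 4 and Assumption 3, some realization $\tilde z_k=(x_k+v,y_k)$ satisfies

$$F_k(\tilde z_k)\le V_k+C\phi\sum_j\Delta_j\frac{\mathbb E\|\zeta_j\|^2}{\sigma_j(x_k)}\le V_k+C\phi\rho^2\sigma(x)\qquad\text{for every }x\in\mathcal X .$$

The last step uses $\mathbb E\|\zeta_j\|^2\le\rho^2\sigma_j(x_k)\sigma_j(x)$.

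Use these comparison decisions in Steps 2 and 3 of the preceding proof. For an integer optimum $\hat z$, (10) gives $\hat J_\kappa(\hat z)\le F_k(\tilde z_k)$, so

$$\Gamma\le C\rho^2\sigma(\hat x).\tag{13}$$

For $\kappa\le1$ satisfying the hypothesis, (12) and (9) now yield

$$D(\hat x)\le(\kappa/16+C\rho\sqrt\omega)\,\sigma(\hat x)\le\kappa\sigma(\hat x)/8\le\kappa\hat\sigma(\hat x).$$

For $\kappa>1$, coverage follows from (9). ∎

## Appendix D: Proofs in Section 5

On the instance of Section 5, the costs depend only on $x$. The coordinates of $\zeta$ are independent and uniform on $[-\sqrt3,\sqrt3]$. We denote the observations by $\zeta_1,\dots,\zeta_N$.

Let $n=W/2$, $x^0=(X/W)\mathbf 1$ and $\sigma_0=\|x^0\|=X/\sqrt W$. For $a\in\{\frac12,\frac32,\dots\}$ and $s\in\{\pm1\}^n$, define

$$x^a(s)=x^0+a\sum_{k\in[n]}s_k(\mathbf e_{2k-1}-\mathbf e_{2k}),\qquad\theta=a\rho=a\sqrt W/\sigma_0 .$$

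If $\theta\le1$, these are feasible integer plans of norm at most $\sqrt2\sigma_0$. By symmetry, their true cost $J_a$ does not depend on $s$.

The function $J$ is convex and symmetric, and every feasible integer plan majorizes $x^{1/2}(s)$. Thus $J_{1/2}$ is the least true cost of an integer plan, and $J(x^0)\le J_{1/2}$. Lemma 4 with uniformly random $s$ gives

$$J_a\le J_{1/2}+C_3\theta^2\sigma_0.\tag{14}$$

Let $H_a=\min_s\hat J_0(x^a(s))$.

**Lemma 5.** *There are universal $\theta_0\in(0,1]$ and $c_1>0$ such that, for $\theta\le\theta_0$ and $W\le N$,*

$$\mathbb EH_a\le J_a-c_1\theta\sigma_0\sqrt{W/N},\qquad\operatorname{Var}H_a\le2\sigma_0^2/N .$$

**Proof.** Put $Y_i=x^{0\top}\zeta_i$ and

$$U_{ik}=\operatorname{sgn}(Y_i)(\zeta_{i,2k-1}-\zeta_{i,2k}).$$

Swapping the two coordinates in pair $k$ preserves the law of $\zeta_i$ and the value of $Y_i$, and reverses only $U_{ik}$. Given $\mathcal G_i=(Y_i,|U_{i1}|,\dots,|U_{in}|)$, the signs of the $U_{ik}$ are therefore independent and fair. Consequently, all $U_{ik}$ are independent copies of the difference of two site errors.

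Choose $\hat s_k=-\operatorname{sgn}\sum_iU_{ik}$. Define

$$d_k=|U_{1k}|,\qquad\epsilon_k=-\hat s_k\operatorname{sgn}U_{1k},\qquad T=\sum_k\epsilon_kd_k .$$

By exchangeability of the observations,

$$\mathbb EH_a\le\mathbb E|x^a(\hat s)^\top\zeta_1|=\mathbb E\big||Y_1|-aT\big| .$$

Given $\mathcal G_1$, the signs $\epsilon_k$ are independent, with means $p(d_k)$, where $p(d)=\mathbb P\{|R|<d\}$ and $R=\sum_{i\ge2}U_{i1}$. The variable $R$ is symmetric and log-concave, with variance $2(N-1)$. Hence

$$cd/\sqrt N\le p(d)\le Cd/\sqrt N\qquad(0\le d\le2\sqrt3).\tag{15}$$

The upper bound follows from (F1). For the lower bound, $p$ is concave, and $p(2\sqrt{2N})\ge3/4$ by Chebyshev's inequality.

Conditionally on $\mathcal G_1$, and independently over $k$, couple $\epsilon_k$ with a fair sign $\epsilon_k^0\le\epsilon_k$. The event $E_k=\{\epsilon_k\ne\epsilon_k^0\}$ has conditional probability $p(d_k)/2$. For $T^0=\sum_k\epsilon_k^0d_k$, we have

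$$\mathbb E\big||Y_1|-aT^0\big|=J_a,\qquad T-T^0=2\sum_kd_k\mathbf 1_{E_k}.$$

The subgradient inequality at $T$ now gives

$$\mathbb EH_a-J_a\le a\,\mathbb E\sum_kd_kp(d_k)\Big(2\,\mathbb P\{aT>|Y_1|\mid E_k,\mathcal G_1\}-1\Big).\tag{16}$$

By (15), $\mathbb E[T^2\mid E_k,\mathcal G_1]\le C(n+n^2/N)\le CW$. The conditional probability in (16) is thus at most $\min\{1,Ca^2W/Y_1^2\}$. Since the density of $Y_1$ is at most $1/\sigma_0$, this bound has expectation at most $C\theta$.

Again by (15), the sum $\sum_kd_kp(d_k)$ is always at most $CW/\sqrt N$, and its mean is at least $cW/\sqrt N$. Therefore

$$\mathbb EH_a-J_a\le(C\theta-c)\,aW/\sqrt N .$$

Since $aW/\sqrt N=\theta\sigma_0\sqrt{W/N}$, the first claim follows for small $\theta_0$.

For the variance, let $s^*$ attain $H_a$. Replacing $\zeta_i$ by an independent copy $\zeta_i'$ increases $H_a$ by at most $|x^a(s^*)^\top\zeta_i'|/N$, whose second moment is at most $2\sigma_0^2/N^2$. The one-sided Efron–Stein inequality completes the proof. ∎

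**Proof of Theorem 3.** Take $m_0\ge1/\theta_0$. Put $t=\sqrt{W/N}\le1$ and $\theta_1=\min\{\theta_0,c_1/(2C_3)\}$, and note that $\delta=t^2+\rho t$. We distinguish two cases.

1. If $\rho\ge\theta_1t/2$, take $a=1/2$. Lemma 5 gives $\mathbb EH_a\le J_{1/2}-c_1\rho t\sigma_0/2$.
2. If $\rho<\theta_1t/2$, the available values of $\theta$ have spacing $\rho$, so one lies in $[\theta_1t/2,\theta_1t]$. For that value, Lemma 5 and (14) give $\mathbb EH_a\le J_{1/2}-c_1\theta_1t^2\sigma_0/4$.

In both cases, $\mathbb EH_a\le J_{1/2}-c_2\delta\sigma_0$ for a universal $c_2>0$.

The $N\times W$ matrix of observed errors has independent bounded centered entries. Its operator norm is at most $C\sqrt N$ with probability at least $1-2e^{-N}$ (Vershynin 2018, Theorem 4.4.5). On this event, $\hat\sigma(x)\le C_4\|x\|$ for all $x$.

(a) On this event, certification of an integer optimum $\hat x$ implies

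$$J_{1/2}\le J(\hat x)\le\hat J_\kappa(\hat x)\le H_a+2C_4\kappa\sigma_0 .$$

If $\kappa\le c_2\delta/(4C_4)$, this forces $H_a-\mathbb EH_a\ge c_2\delta\sigma_0/2$. By Chebyshev's inequality and $\delta\le2$, the probability of certification is at most

$$\frac8{c_2^2N\delta^2}+2e^{-N}\le\frac{C_5}{N\delta^2},$$

where we take $C_5\ge1$.

(b) If $N\delta^2\ge2C_5$, then $N^{-1/2}\le\delta$, and part (a) applies after decreasing $c$. Otherwise, $\kappa\sqrt N\le c(1+\sqrt{2C_5})$.

In the latter case, fix one plan $x=x^{1/2}(s)$. On the operator norm event, certification fails whenever

$$\hat J_0(x)-J(x)<-C_4\kappa\|x\| .$$

By (F1), the variable $|x^\top\zeta|/\|x\|$ has bounded third moment and density at most $2$. Its variance is therefore at least $1/48$. For small $c$ and large $N_0$, the Berry–Esseen theorem shows that the displayed event has probability at least $0.4$. Subtracting $2e^{-N}$ proves the claim. ∎

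**Proof of Corollary 1.** Part (b) follows from Theorem 3(a), because $\sqrt N\delta=W/\sqrt N+\rho\sqrt W$.

For part (a), normalize $\Delta_1=1$ and fix $\varepsilon\in(0,1/3)$. Run the proof of Theorem 2 at significance level $\varepsilon$. For large $N$, the conditions $u\le\sqrt N$ and $\kappa_0\le1$ hold. Inequalities (11)–(13) were derived for all $\kappa\in[0,1]$, and the relevant index $k$ is deterministic, with $\kappa_k=O(N^{-1/2})$. They give

$$B_k(\hat x)/\sigma(\hat x)=O(N^{-1/2}+\rho^2).$$

Let $\hat v=\Sigma^{1/2}\hat x/\sigma(\hat x)$. By (6), with probability at least $1-\varepsilon$, this vector lies within distance $r$ of a deterministic unit vector $v_0$, where $r$ is deterministic and $r^2W\to0$. Inequality (5) with $s=\log(1/\varepsilon)$ then gives

$$\|G_{\hat v}\|_1\le\|G_{v_0}\|_1+o(N^{-1/2}),$$

outside a further event of probability $\varepsilon$.

Let $\hat S$ be the sample covariance of the standardized observations. Since $\mathbb E\operatorname{tr}\hat S=W$ and $r^2W\to0$,

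$$\|\hat S^{1/2}v_0\|\le\|\hat S^{1/2}\hat v\|+r\sqrt{\operatorname{tr}\hat S}=\|\hat S^{1/2}\hat v\|+o_{\mathbb P}(1).$$

Apply the fixed-plan hypothesis to $\Sigma^{-1/2}v_0$. Outside an event of probability $\beta+2\varepsilon$, we obtain

$$\sqrt N\|G_{\hat v}\|_1\le K\|\hat S^{1/2}\hat v\|+o_{\mathbb P}(1).$$

By (9), $\|\hat S^{1/2}\hat v\|\ge1/8$. Since $K'>K$, the integer optimum is covered with probability at least $1-\beta-2\varepsilon-o(1)$. As $\varepsilon$ is arbitrary, the claim follows. ∎
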